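\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of Feasibility and Near-Optimality for
$\alpha$-Lift Privacy with $\chi^2$-Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the largest $\chi^2$-information that a release $U$ can carry about useful data $Y$ when every output has $\alpha$-lift at most $e^\epsilon$ with respect to private data $X$. Zamani, Zarrabian, Sadeghi, and Skoglund proved that an explicit binary mechanism is feasible for this problem and is within $O(\epsilon^{3/2})$ of the optimum. We give a short, self-contained proof of their theorem, with the same constants and the same range of $\epsilon$. The main tool is a clipped quadratic lower bound on the leakage, which holds for every posterior, however far it is from the prior. Relative entropy, total variation, and Pinsker's inequality are not needed, and the mechanism is written directly as a channel. The argument also improves the upper bound for $1<\alpha<2$ and covers all leakage matrices of full column rank.
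\end{abstract}

\section{Introduction}
An agent holds useful data $Y$ that depend on private data $X$, and publishes a randomized version $U$ of $Y$. The agent wants $\chi^2(Y;U)$ to be large, while no output symbol may have $\alpha$-lift above $e^\epsilon$. For an invertible leakage matrix, Zamani, Zarrabian, Sadeghi, and Skoglund \cite[Theorem~1]{source} give a feasible binary mechanism and enclose the optimum between two explicit bounds. This paper gives a simpler proof of that theorem.

\subsection{Related works}
The $\alpha$-lift was proposed in \cite{ding}, and its privacy--utility trade-off is examined in \cite{zarrabian}. In \cite{wang}, privacy and utility are both measured by $\chi^2$-information, and the high-privacy regime is solved through the smallest principal inertia component. Our use of the conditional expectation operator, and of a binary channel that is affine in one of its singular functions, comes from that line of work \cite{calmon,wang}. In \cite{strong}, a point-wise $\chi^2$ constraint is treated by an equiprobable binary release along a singular vector. The mechanism of \cite{source} rescales this release.

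Comparing two $f$-divergences through their generators is the functional domination method of \cite[Sec.~III]{sason}. Using convexity to carry a local quadratic estimate beyond its neighborhood is a standard device in statistics; see, for example, \cite[Lemma~2]{hjort}. Lemma~\ref{lem:clip} below combines these two ideas.

The only earlier proof of the theorem that we know is the one in \cite{source}. Its upper bound first confines all feasible posteriors to a neighborhood of the prior. To do so, it passes from lift to R\'enyi divergence and, for $\alpha<2$, on to relative entropy and total variation, using monotonicity in the order and Pinsker's inequality \cite{vanerven}. Its lower bound constructs two pairs of posteriors, checks their signs, masses, and consistency, and recovers a channel from them. The perturbation direction comes from an analysis of singular values on complementary subspaces.

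\subsection{Contributions}
We simplify each of these three parts. First, we write the privacy constraint as an average of \emph{nonnegative} terms. A symbol outside the Taylor neighborhood then has a definite cost by itself, so one quadratic bound, clipped at a constant, applies to all posteriors and all orders. Second, we specify the mechanism by its transition probabilities, so its posteriors are automatically valid and consistent. Third, we obtain the direction from a single variance identity.

The statement of Theorem~\ref{thm:main}, its mechanism, and the local Taylor estimate are due to \cite{source}. For $\alpha\geq2$ we also keep one line of Jensen's inequality, which amounts to the comparison of R\'enyi orders $2$ and $\alpha$ made there. That line serves only to reproduce the particular constant of \cite{source}: Corollary~\ref{cor:uniform} gives an explicit bound of the same order without it and without any case distinction. Our proofs invoke no result from the references.

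\section{System Model and Problem Formulation}
The random variables $X$ and $Y$ take values in finite alphabets with $|\mathcal X|=|\mathcal Y|\geq2$. Their marginals $P_X$ and $P_Y$ are strictly positive, and $D_X$ and $D_Y$ are the diagonal matrices with these entries. The leakage matrix $P_{X|Y}$ is invertible. Put $p\triangleq\min_xP_X(x)$, so that $p\leq1/2$. For a function $f$ on either alphabet, $\E f$ is its mean under the corresponding marginal, $\|f\|^2\triangleq\E f^2$, and $\|f\|_\infty\triangleq\max|f|$. Logarithms are natural.

A mechanism is a channel $P_{U|Y}$, applied so that $X-Y-U$ is a Markov chain. For each output $u$ of positive probability, let
\begin{align*}
g_u(y)&\triangleq\frac{P_{Y|U}(y|u)}{P_Y(y)}-1
=\frac{P_{U|Y}(u|y)}{P_U(u)}-1,\\
h_u(x)&\triangleq\frac{P_{X|U}(x|u)}{P_X(x)}-1
=\frac{P_{U|X}(u|x)}{P_U(u)}-1.
\end{align*}
Both functions have mean zero, and the Markov property gives
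\begin{equation}\label{eq:T}
h_u=Tg_u,\qquad (Tg)(x)\triangleq\E[g(Y)\mid X=x].
\end{equation}
The operator $T$ has matrix $D_X^{-1}P_{X|Y}D_Y$, so it is invertible.

Fix an order $\alpha\in(1,\infty)$ and a budget $\epsilon>0$. The $\alpha$-lift of $u$ is $(\E(1+h_u)^\alpha)^{1/\alpha}$, and a mechanism is \emph{feasible} if this is at most $e^\epsilon$ for every $u$. We write $V_{\chi^2}$ for the supremum, over feasible mechanisms, of
\begin{equation}\label{eq:utility}
\chi^2(Y;U)=\sum_uP_U(u)\|g_u\|^2.
\end{equation}
Define
\[
\psi(t)\triangleq(1+t)^\alpha-1-\alpha t,\qquad
b\triangleq e^{\alpha\epsilon}-1.
\]
The function $\psi$ is convex on $[-1,\infty)$, with minimum $\psi(0)=0$. Because $\E h_u=0$, feasibility is equivalent to
\begin{equation}\label{eq:constraint}
\E\psi(h_u)\leq b\quad\text{for every }u.
\end{equation}

\section{Main Results}
Fix $\rho\in(0,1)$. We use the constants of \cite{source}, without their subscripts:
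\begin{align*}
A&\triangleq\frac{\alpha(\alpha-1)}{2},\\
K&\triangleq\frac{|\alpha(\alpha-1)(\alpha-2)|}{6}
\max\{(1-\rho)^{\alpha-3},(1+\rho)^{\alpha-3}\}.
\end{align*}
Thus $\psi''(0)=2A$, and $|\psi'''|\leq6K$ on $[-\rho,\rho]$.

\begin{lemma}[Clipped quadratic bound]\label{lem:clip}
Let $0<\delta\leq\rho$ and $h:\mathcal X\to[-1,\infty)$. If $\|h\|_\infty\leq\delta$, then
\begin{equation}\label{eq:up}
\E\psi(h)\leq(A+K\delta)\|h\|^2.
\end{equation}
If $K\delta\leq A$, then, whatever the size of $h$,
\begin{equation}\label{eq:clip}
\E\psi(h)\geq(A-K\delta)\min\{\|h\|^2,\,p\delta^2\}.
\end{equation}
\end{lemma}
\begin{proof}
By Taylor's theorem, $|\psi(t)-At^2|\leq K\delta t^2$ for $|t|\leq\delta$. When $\|h\|_\infty\leq\delta$, averaging gives both claims. Otherwise $|h(x)|>\delta$ for some $x$. Since $\psi$ is nonnegative and grows as $t$ moves away from $0$, this symbol alone gives
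\[
\E\psi(h)\geq p\min\{\psi(-\delta),\psi(\delta)\}
\geq(A-K\delta)p\delta^2.\qedhere
\]
\end{proof}

Let $\sigma\triangleq\sigma_{\max}(W)$, where $W\triangleq D_Y^{-1/2}P_{X|Y}^{-1}D_X^{1/2}$. This matrix sends $D_X^{1/2}Tg$ to $D_Y^{1/2}g$, and these vectors have Euclidean lengths $\|Tg\|$ and $\|g\|$. Hence
\begin{equation}\label{eq:sigma}
\sigma=\max_{g\neq0}\frac{\|g\|}{\|Tg\|}.
\end{equation}

\begin{lemma}[Centered maximizer]\label{lem:center}
Some function of mean zero attains the maximum in \eqref{eq:sigma}.
\end{lemma}
\begin{proof}
Conditioning on $X$ gives
\[
\frac{\|g\|^2}{\|Tg\|^2}=1+\frac{\E\Var(g(Y)\mid X)}{\|Tg\|^2}.
\]
Constants give the least possible value, $1$, so some maximizer is nonconstant. Subtracting its mean preserves the numerator on the right and replaces $\|Tg\|^2$ by $\Var(Tg)$, which is no larger.
\end{proof}

Take any such maximizer $g^\star$, scaled so that $h^\star\triangleq Tg^\star$ has $\|h^\star\|=1$. Then $\|g^\star\|=\sigma$. The quantities in \cite{source} are
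\begin{align*}
v^\star&=D_X^{1/2}h^\star, & d^\star&=D_Yg^\star,\\
\kappa_\star&=\|h^\star\|_\infty, & r_Y^\star&=1/\|g^\star\|_\infty.
\end{align*}
Every unit dominant right singular vector $v^\star$ of $W$ orthogonal to $\sqrt{P_X}$ arises in this way. Put $r_0\triangleq\sqrt{b/A}$, $\delta_0\triangleq\kappa_\star r_0$, $V_0\triangleq b\sigma^2/A$, and
\[
\bar\delta\triangleq
\begin{cases}
\sqrt{(e^{\alpha\epsilon/(\alpha-1)}-1)/p},&\alpha\geq2,\\
p^{-1}\sqrt{2\alpha\epsilon/(\alpha-1)},&1<\alpha<2.
\end{cases}
\]
Both $r_0$ and $\bar\delta$ increase with $\epsilon$. The threshold $\epsilon_{\max}(\rho)$ of \cite{source} is the smaller of two budgets: the one at which $r_0=\min\{\rho/\kappa_\star,r_Y^\star\}$, and the one at which $\bar\delta=\min\{\rho,A/(2K)\}$, with $A/0=\infty$. So $\epsilon\leq\epsilon_{\max}(\rho)$ says exactly that
\begin{equation}\label{eq:range}
r_0\leq r_Y^\star,\quad \delta_0\leq\rho,\quad
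\bar\delta\leq\rho,\quad K\bar\delta\leq A/2.
\end{equation}

\begin{theorem}[{Feasibility and gap \cite[Theorem~1]{source}}]\label{thm:main}
Let $0<\epsilon\leq\epsilon_{\max}(\rho)$ and $r_-\triangleq\sqrt{b/(A+K\delta_0)}$. There is a feasible mechanism with two equiprobable outputs and posteriors
\begin{equation}\label{eq:posteriors}
\begin{aligned}
P_{X|U=\pm}&=P_X\pm r_-D_X^{1/2}v^\star,\\
P_{Y|U=\pm}&=P_Y\pm r_-d^\star.
\end{aligned}
\end{equation}
The optimum satisfies
\begin{equation}\label{eq:sandwich}
\frac{b\sigma^2}{A+K\delta_0}\leq V_{\chi^2}
\leq\frac{b\sigma^2}{A-K\bar\delta},
\end{equation}
and the left side is the utility of this mechanism. Hence
\begin{equation}\label{eq:gap}
|V_{\chi^2}-V_0|\leq b\sigma^2\max\{G_-,G_+\},
\end{equation}
where
\[
G_-\triangleq\frac{K\delta_0}{A(A+K\delta_0)},\qquad
G_+\triangleq\frac{K\bar\delta}{A(A-K\bar\delta)}.
\]
As $\epsilon\downarrow0$ with $P_{XY}$, $\alpha$, and $\rho$ fixed, $|V_{\chi^2}-V_0|=O(\epsilon^{3/2})$ and $|V_{\chi^2}-V_0|/V_0=O(\sqrt\epsilon)$.
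\end{theorem}
\begin{proof}
\emph{1) The mechanism.}
Since $r_-\leq r_0\leq1/\|g^\star\|_\infty$, the formula
\[
P_{U|Y}(\pm|y)=\tfrac12\bigl(1\pm r_-g^\star(y)\bigr)
\]
defines a channel. Its outputs are equiprobable because $\E g^\star=0$. Hence $g_\pm=\pm r_-g^\star$ and, by \eqref{eq:T}, $h_\pm=\pm r_-h^\star$. This is \eqref{eq:posteriors}, and the utility is $r_-^2\sigma^2$. As $\|h_\pm\|_\infty\leq\delta_0\leq\rho$, inequality \eqref{eq:up} gives $\E\psi(h_\pm)\leq(A+K\delta_0)r_-^2=b$, so the channel is feasible.

\emph{2) The upper bound.}
Let $u$ be any output of any feasible mechanism. By \eqref{eq:constraint}, \eqref{eq:clip}, and \eqref{eq:range},
\begin{equation}\label{eq:min}
(A-K\bar\delta)\min\{\|h_u\|^2,\,p\bar\delta^2\}\leq b.
\end{equation}
We check, for each formula defining $\bar\delta$, that this minimum is $\|h_u\|^2$. If $\alpha<2$, then $\alpha\epsilon=\frac12(\alpha-1)p^2\bar\delta^2<1-1/\alpha$. Using $e^s\leq1/(1-s)$ for $s<1$, then $p\leq1/2$ and $K\bar\delta\leq A/2$, we get
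\begin{equation}\label{eq:scalar}
b\leq\frac{\alpha\epsilon}{1-\alpha\epsilon}
<\alpha^2\epsilon=Ap^2\bar\delta^2\leq(A-K\bar\delta)p\bar\delta^2.
\end{equation}
So the minimum in \eqref{eq:min} cannot be $p\bar\delta^2$. If $\alpha\geq2$, Jensen's inequality for $t^{\alpha-1}$, with probability weights $P_X(x)(1+h_u(x))$, gives
\[
(1+\|h_u\|^2)^{\alpha-1}\leq\E(1+h_u)^\alpha
\leq e^{\alpha\epsilon}=(1+p\bar\delta^2)^{\alpha-1},
\]
so the minimum is again $\|h_u\|^2$. Now \eqref{eq:sigma} and \eqref{eq:min} give $\|g_u\|^2\leq\sigma^2\|h_u\|^2\leq b\sigma^2/(A-K\bar\delta)$. Averaging over $u$ completes the proof of \eqref{eq:sandwich}.

\emph{3) The gap.}
The two ends of \eqref{eq:sandwich} equal $V_0-b\sigma^2G_-$ and $V_0+b\sigma^2G_+$, which gives \eqref{eq:gap}. The stated orders follow because $b$ and $V_0$ are $\Theta(\epsilon)$, while $\delta_0$, $\bar\delta$, and hence $G_\pm$ are $O(\sqrt\epsilon)$.
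\end{proof}

In particular, the binary mechanism falls short of the optimum by at most $b\sigma^2(G_-+G_+)=O(\epsilon^{3/2})$.

\subsection{One radius for all orders}
The two cases in Step~2 come from the definition of $\bar\delta$. Lemma~\ref{lem:clip} suggests a radius that needs no cases.

\begin{corollary}\label{cor:uniform}
Let $\alpha>1$ and $\hat\delta\triangleq r_0\sqrt{2/p}$. If $\hat\delta\leq\rho$ and $K\hat\delta<A/2$, then
\[
V_{\chi^2}\leq\frac{b\sigma^2}{A-K\hat\delta}.
\]
\end{corollary}
\begin{proof}
We have $b=\frac12Ap\hat\delta^2<(A-K\hat\delta)p\hat\delta^2$. Thus \eqref{eq:constraint} and \eqref{eq:clip} force $\|h_u\|^2\leq b/(A-K\hat\delta)$ for every $u$. Apply \eqref{eq:sigma} and \eqref{eq:utility}.
\end{proof}

Since $\hat\delta=O(\sqrt\epsilon)$, this corollary and Step~1 already yield both asymptotic claims of Theorem~\ref{thm:main} for every $\alpha>1$. For $1<\alpha<2$ and $\epsilon\leq\epsilon_{\max}(\rho)$, inequality \eqref{eq:scalar} gives $\hat\delta<\sqrt{2p}\,\bar\delta\leq\bar\delta$. For these orders the corollary therefore applies on the whole range of the theorem, and it strictly improves the upper bound in \eqref{eq:sandwich}.

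\subsection{An example}
The exponent $3/2$ in the theorem cannot be raised in general.

\begin{example}[Ternary disclosure]
Let $X=Y$ be uniform on three symbols, and let $\alpha=3$. Then $\sigma=1$, $A=3$, and $\psi(s)=3s^2+s^3$. For $0<t\leq1$, release the true symbol with probability $(1-t)/3$ and each other symbol with probability $(1+t/2)/3$. Every $h_u=g_u$ takes the values $-t,t/2,t/2$, so
\[
\chi^2(Y;U)=\frac{t^2}{2},\qquad
\E\psi(h_u)=\frac{3t^2}{2}-\frac{t^3}{4}.
\]
Choose $\epsilon$ so that $b=3t^2/2-t^3/4$. The mechanism is then feasible, and $V_{\chi^2}-V_0\geq t^3/12$, whereas $\epsilon\sim t^2/2$ as $t\downarrow0$.
\end{example}

\subsection{Rectangular leakage matrices}
The inverse of $P_{X|Y}$ entered only through the matrix $W$. If \eqref{eq:sigma} is taken as the definition of $\sigma$, the proofs need only that $T$ be injective. Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform} therefore hold for $|\mathcal X|\geq|\mathcal Y|\geq2$ whenever $P_{X|Y}$ has full column rank, with $v^\star$ and $d^\star$ defined from $g^\star$ as above.

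\section{Conclusion}
We reproved the feasibility and gap theorem of \cite{source} with its original constants and range. A channel that is affine in one singular function gives the lower bound, and a clipped quadratic bound on the leakage gives the upper bound. The same clipped bound provides one certificate for all orders $\alpha>1$, which is sharper than the original when $\alpha<2$.

\end{document}
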